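# The integrality gap of lifted inequalities for the Boolean polynomial polytope with multiple choice constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Wu lifted inequalities from the multilinear polytope to the Boolean polynomial polytope with multiple choice constraints and determined when facets lift to facets. We measure the strength of all lifted inequalities taken together. For downward-closed hypergraphs of rank at most $r$, at most $d$ choices per decision, and nonnegative objectives, their worst-case integrality gap lies between $c_r d^{\,r-\sqrt{8r}-2}$ and $C_r d^{\,r-\sqrt{r/2}+1}$. It is therefore $d^{\,r-\Theta(\sqrt r)}$ when $r$ is large and $d$ is large in terms of $r$, whereas local consistency alone already gives $O(d^{\,r-1})$. If inequalities may be lifted from polytopes with $q$ choices per decision, the lower bound drops by a factor of at most $q^r$. The lower bound comes from an explicit, very large hypergraph built by secret sharing, and the upper bound from an entropy argument.

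## 1 Introduction

Let $V$ be a partition of $[n]$. We call its members *blocks* and the elements of $[n]$ *labels*. An *assignment* is a set $x\subseteq[n]$ with exactly one label in each block. Let $H=(V,E)$ be a hypergraph, and let $\bar E$ consist of $E$ and the singletons of $V$. For $e\in\bar E$, let $\mathcal J^e$ be the family of sets formed by taking one label from each block of $e$, and put $\mathcal J^H=\bigcup_{e\in\bar E}\mathcal J^e$. Multiple choice polynomial programming (MCPP) is the problem
$$
\mathrm{OPT}(a)=\max_x\sum_{J\in\mathcal J^H}a_J\,\mathbf 1[J\subseteq x].
$$
Shao and Wu [10] introduced the MCPP polytope $\mathrm{MC}^H$, the convex hull of the vectors $(\mathbf 1[J\subseteq x])_{J\in\mathcal J^H}$. As in their lifting theorem, we assume that $H$ is *downward-closed*: every nonempty subset of a hyperedge belongs to $\bar E$.

Two families of constraints are studied in [10]. The first defines the relaxation $\mathrm{MC}^H_\cap$. It requires each $w|_e=(w_J)_{J\in\mathcal J^e}$ to be a probability distribution whose marginal on every nonempty $e'\subseteq e$ is $w|_{e'}$. This relaxation is exact when $H$ is $\alpha$-acyclic.

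The second family comes from the multilinear polytope [3],
$$
\mathrm{MP}^H=\operatorname{conv}\Big\{\big(\textstyle\prod_{I\in e}z_I\big)_{e\in\bar E}\ \Big|\ z\in\{0,1\}^V\Big\}.
$$
An inequality $c\cdot u\le\delta$ valid for $\mathrm{MP}^H$ and a set $S\subseteq[n]$ give the *lifted inequality*
$$
\sum_{e\in\bar E}c_e\sum_{J\in\mathcal J^e:\,J\subseteq S}w_J\le\delta, \tag{1.1}
$$
which is valid for $\mathrm{MC}^H$. Theorem 1.2 of [10] determines which lifts of facets induce facets, and the authors report that $\mathrm{MC}^H$ can have other facets too. This leads to the following question.

> *How well would a complete description of $\mathrm{MP}^H$, lifted in every possible way, approximate $\mathrm{MC}^H$?*

We also allow lifting from polytopes with $q$ choices per block. Given $w\in\mathrm{MC}^H_\cap$ and a coloring $\phi:[n]\to[q]$, a *realization* is a random vector $z\in[q]^V$ such that, for every $e\in\bar E$, the restriction $z|_e$ is distributed as the colors of a set $J$ drawn from $w|_e$. A realization exists exactly when merging equally colored labels in each block maps $w$ into the MCPP polytope with $q$ choices per block. The *lifted closure* is
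$$
\mathrm{LC}^H_q=\{w\in\mathrm{MC}^H_\cap\mid\text{every }\phi:[n]\to[q]\text{ has a realization}\}.
$$
We have $\mathrm{MC}^H\subseteq\mathrm{LC}^H_q\subseteq\mathrm{LC}^H_2$ for $q\ge2$, and $\mathrm{LC}^H_2$ is obtained by adding all inequalities (1.1) to $\mathrm{MC}^H_\cap$ (Proposition 2.1). The worst-case integrality gap is
$$
\Gamma_q(r,d)=\sup_{H,\,a}\ \frac{\max\{a\cdot w\mid w\in\mathrm{LC}^H_q\}}{\mathrm{OPT}(a)}.
$$
Here $H$ ranges over downward-closed hypergraphs of rank at most $r$ whose blocks have at most $d$ labels, and $a$ ranges over nonzero nonnegative vectors.

### 1.1 Contributions of this work

Elementary rounding gives $\Gamma_q(r,d)\le 2^rd^{\,r-1}$ and $\Gamma_q(r,d)\le(d/(q-1))^r$ (Proposition 2.2). Our first result shows that for large rank these bounds are close to the truth.

**Theorem 1.1 (Lower Bound).** *For every $r\ge2$ there is $c_r>0$ such that, for all $2\le q\le d$,*
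$$
\Gamma_q(r,d)\ \ge\ c_r\,(d/q)^r\,d^{-\sqrt{8r}-2}.
$$

Thus all facets obtained by the lifting theorem of [10], used together, reduce the exponent of the gap by only $O(\sqrt r)$. The same holds for lifting from any fixed number of choices.

In the realizations we construct, most blocks guess the color they should take. Pairs of later blocks check each guess, although neither block of a pair knows what is being checked. Only $h$ blocks of a hyperedge use a planted assignment. Hiding that assignment costs a factor $d^{h}$, and cancelling the effect of wrong guesses costs $d^{2r/h}$. Balancing the two costs produces the square root.

Our second result shows that the square root is necessary.

**Theorem 1.2 (Upper Bound).** *For every $r\ge2$ there is $C_r$ such that, for all $2\le q\le d$,*
$$
\Gamma_q(r,d)\ \le\ \Gamma_2(r,d)\ \le\ C_r\,d^{\,r-\sqrt{r/2}+1}.
$$

Hence $\Gamma_q(r,d)=d^{\,r-\Theta(\sqrt r)}$ when $r$ is large and $d$ is large in terms of $r$ and $q$. For fixed $q$, Theorem 1.1 gives a growing gap once $r\ge12$, and Theorem 1.2 improves on the exponent $r-1$ once $r\ge9$.

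### 1.2 Related works

Lifting by merging labels has appeared in several settings. Koster, van Hoesel and Kolen [5] used it for partial constraint satisfaction polytopes, and Pironio [7] for Bell polytopes with any number of parties. Bärmann, Martin and Schneider [1] call it copying and report that their cutting planes close most of the gap on bipartite quadratic test instances. Sontag and Jaakkola [11] obtain outer bounds on pairwise marginal polytopes by partitioning the states. Their framework also permits several partitions of one variable in the same inequality, which (1.1) does not. These works concern facets, separation and computation. We know of no earlier bounds on $\Gamma_q(r,d)$ comparable to those above.

The gap $O(d^{\,r-1})$ for the basic linear program goes back to Serna, Trevisan and Xhafa [9]. For fixed $r$, this is the best polynomial-time approximation factor up to powers of $\log d$, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$ [6]. Such hardness results do not transfer to $\mathrm{LC}^H_2$, whose definition uses the exact multilinear polytope. Indeed, Theorem 1.2 beats that factor.

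We borrow three tools. Our shares are those of the basic two-server scheme for private information retrieval [2]. The integer optimum is bounded with Finner's inequality [4]. The upper bound uses the principle that a message of small entropy can bias only a few independent variables, familiar from Raz's parallel repetition theorem [8].

### 1.3 Organization and convention

Section 2 contains basic properties of the lifted closure. Section 3 constructs the hypergraph for the lower bound, and Section 4 develops the entropy argument for the upper bound. Sections 5 and 6 prove the two theorems, and Section 7 lists open questions. We use the following conventions.

- Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$.
- Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.
- We write $B-j$ for $B\setminus\{j\}$ and $\mathbf e_s$ for the unit vector indexed by $s$.
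- Factors in a tensor product are arranged in the order of their indices.

## 2 Basic properties

**Proposition 2.1.** *A point $w\in\mathrm{MC}^H_\cap$ belongs to $\mathrm{LC}^H_2$ if and only if it satisfies all inequalities (1.1).*

*Proof.* Fix $S$ and color the labels by its indicator. The inequalities (1.1) for this $S$ hold if and only if some random $z\in\{0,1\}^V$ satisfies
$$
\Pr[z_I=1\text{ for all }I\in e]=\sum_{J\in\mathcal J^e:\,J\subseteq S}w_J\qquad(e\in\bar E). \tag{2.1}
$$
Since $H$ is downward-closed, these probabilities determine the law of each $z|_e$ by inclusion–exclusion. So (2.1) says exactly that $z$ is a realization. ∎

**Proposition 2.2.** *Let $H$ have rank at most $r$ and blocks of size at most $d$, and let $a\ge0$. Then $a\cdot w\le2^rd^{\,r-1}\mathrm{OPT}(a)$ for $w\in\mathrm{MC}^H_\cap$. For $2\le q\le d$ and $w\in\mathrm{LC}^H_q$, also $a\cdot w\le(d/(q-1))^r\,\mathrm{OPT}(a)$.*

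*Proof.* Let each block independently toss a fair coin to choose its label either according to $w$ or uniformly. Since $w_{\{i\}}\ge w_J$ for $i\in J$, the resulting assignment contains $J$ with probability at least $2^{-r}d^{1-r}w_J$.

For the second bound, give distinct colors from $[q-1]$ to $\min\{q-1,|I|\}$ random labels of each block $I$, and color the rest $q$. Draw a realization $z$ and choose in each block $I$ a label of color $z_I$. This assignment contains $J$ with probability at least $((q-1)/d)^rw_J$. ∎

## 3 A hypergraph with small integer optimum

### 3.1 The construction

Fix $r,d\ge2$ and put
$$
h=\lceil\sqrt{2r}\,\rceil\ge2,\qquad N=d^h.
$$
Let $\mathcal W$ be the family of all subsets of $[r]$ with at most $h$ elements, and let $\mathcal W_t=\{W\in\mathcal W\mid t\in W\}$. We define finite sets $\Sigma_1,V_1,\Sigma_2,V_2,\dots$ in this order.

- $\Sigma_1=[N]^{\mathcal W}$ is the set of *keys* $\kappa=(\kappa_W)_{W\in\mathcal W}$.
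- $V_t$ is the set of pairs $(y,v)$, where $y:\mathcal W_t\times[N]\to[d]$ is a *table* and $v=(v_s)_{s\in[r]-t}$ is a list of *shares* $v_s\in\mathbb F_2^{\Sigma_{\min\{s,t\}}}$.
- $\Sigma_{t+1}=\Sigma_t\times V_t\times[d]$.

Members of $\Sigma_t$ are called *histories*. Let $V$ be the disjoint union of $V_1,\dots,V_r$, and regard each $I\in V$ as a block with labels $(I,1),\dots,(I,d)$.

Consider the following experiment. Choose a uniform key $\kappa$ and set $\sigma_1=\kappa$. For $t=1,\dots,r$, perform two steps with fresh randomness.

**(a)** For each $s>t$, choose $v^t_s\in\mathbb F_2^{\Sigma_t}$ uniformly and set
$$
v^s_t=v^t_s+\mathbf e_{\sigma_t}. \tag{3.1}
$$

**(b)** Choose $j_t\in[d]$ uniformly. Choose the table $y_t$ uniformly subject to $y_t(W,\kappa_W)=j_t$ for all $W\in\mathcal W_t$. Set $I_t=(y_t,v^t)\in V_t$ and $\sigma_{t+1}=(\sigma_t,I_t,j_t)$.

An outcome of positive probability is a *sample*. The hyperedges of $H$ are the subsets of size at least two of the sets $\{I_1,\dots,I_r\}$ arising from samples. Thus $H$ is downward-closed of rank $r$. Let $a_J$ be the probability that $\{(I_1,j_1),\dots,(I_r,j_r)\}=J$.

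### 3.2 The integer optimum

We use the following case of Finner's inequality [4]. If $G_1,\dots,G_r$ are nonnegative functions of finitely many independent random variables, and each variable is an argument of at most $h$ of the functions, then
$$
\mathbb E\prod_tG_t\le\prod_t(\mathbb E\,G_t^h)^{1/h}. \tag{3.2}
$$

**Proposition 3.1.** *The instance above satisfies $\mathrm{OPT}(a)=O(d^{-r})$.*

*Proof.* View an assignment as a map $x:V\to[d]$. Its value is $\Pr[x(I_t)=j_t\text{ for all }t]$. For a fixed key $\kappa$ and list of shares $v$, let $F_t(\kappa,v)$ be the probability that $x(y_t,v)=j_t$ when $(j_t,y_t)$ is drawn as in (b).

*Step 1: one block.* Fix $t$ and $v$. We show that
$$
\mathbb E_\kappa F_t(\kappa,v)^h=O(d^{-h}). \tag{3.3}
$$
Take inner products with respect to a uniform table $y$. Put $f_j(y)=\mathbf 1[x(y,v)=j]$ and $\eta_{W,k,j}(y)=d\,\mathbf 1[y(W,k)=j]-1$. Given $j_t=j$, the table $y_t$ has density $\prod_{W\in\mathcal W_t}(1+\eta_{W,\kappa_W,j})$. Hence
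$$
F_t(\kappa,v)-\frac1d=\frac1d\sum_{j\in[d]}\ \sum_{\varnothing\ne\mathcal A\subseteq\mathcal W_t}\Big\langle f_j,\prod_{W\in\mathcal A}\eta_{W,\kappa_W,j}\Big\rangle .
$$
For fixed $j$ and $\mathcal A$, the $N^{|\mathcal A|}$ products obtained by varying $(\kappa_W)_{W\in\mathcal A}$ are orthogonal and have squared norm $(d-1)^{|\mathcal A|}$. By Bessel's inequality, the mean square over $\kappa$ of the inner product is at most $(d/N)\|f_j\|^2$.

Since $\sum_j\|f_j\|\le\sqrt d$, the triangle inequality gives $\mathbb E_\kappa(F_t-1/d)^2=O(1/N)$. As $h\ge2$ and $|F_t-1/d|\le1$, we get $\mathbb E_\kappa|F_t-1/d|^h=O(d^{-h})$, which implies (3.3).

*Step 2: the shares.* Put $G_t(\kappa)=(\mathbb E_vF_t(\kappa,v)^2)^{1/2}$, with $v$ uniform. We claim that
$$
\Pr[x(I_t)=j_t\text{ for all }t\mid\kappa]\le\prod_tG_t(\kappa). \tag{3.4}
$$
Fix $\kappa$ and run the experiment, drawing one pair of shares at a time. Until step (b) is performed for $t$, let $\Phi_t$ be the root mean square of $F_t(\kappa,v^t)$, with the shares drawn so far fixed and the others uniform. Afterwards let $\Phi_t=\mathbf 1[x(I_t)=j_t]$.

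Drawing the pair (3.1) changes only $\Phi_t$ and $\Phi_s$. Each share of the pair is uniform given the past, so $\Phi_t^2$ and $\Phi_s^2$ are preserved in conditional expectation. By Cauchy–Schwarz, $\Phi_t\Phi_s$ does not increase in conditional expectation. Step (b) changes only $\Phi_t$ and preserves its conditional expectation. Thus $\prod_t\Phi_t$ is a supermartingale, and (3.4) follows.

*Step 3: the key.* The variable $\kappa_W$ is an argument of $G_t$ only if $t\in W$, so (3.2) applies. Jensen's inequality and (3.3) give $\mathbb E\,G_t^h\le\mathbb E_v\mathbb E_\kappa F_t^h=O(d^{-h})$. Averaging (3.4) over $\kappa$ completes the proof. ∎

## 4 Predictable labels

In this section $H$ is any downward-closed hypergraph with blocks of size at most $d$. Fix $w\in\mathrm{LC}^H_2$ and a partition of $V$ into *parts* $V_1,\dots,V_r$.

Put $p=d^{-1/2}$. Let $S$ contain each label independently with probability $p$. Given $S$, draw $z\in\{0,1\}^V$ satisfying (2.1). Let $Z$ be the set of labels of $S$ that lie in blocks with $z_I=1$. Define $\bar w_\varnothing=1$ and
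$$
\bar w_K=\sum_{K'\in\mathcal J^e}w_{K'}\,p^{|K'\setminus K|}\qquad(K\in\mathcal J^e).
$$
Then $\max\{w_K,p^{|K|}\}\le\bar w_K\le1$. Averaging (2.1) shows that, for $B\in\mathcal J^H$,
$$
\Pr[B\subseteq Z]=p^{|B|}\bar w_B\ge d^{-|B|}. \tag{4.1}
$$
Similarly, for $j\in B$ and $K\subseteq B-j$,
$$
\Pr\big[B-j\subseteq S,\ z_I=1\text{ for every block }I\text{ meeting }K\cup\{j\}\big]=p^{|B|}\bar w_K. \tag{4.2}
$$
Here $B-j\subseteq S$ contributes $p^{|B|-1}$. The block of $j$ contributes one more factor $p$, because none of its labels is conditioned to lie in $S$.

**Definition 4.1.** Let $\epsilon=1/(16r2^r)$. A set $B\in\mathcal J^H\cup\{\varnothing\}$ is *$k$-robust* if $|B|\ge k$ and $\bar w_K\le(\epsilon/p)\,\bar w_B$ for all $K\subseteq B$ with $1\le|B\setminus K|\le k$.

**Lemma 4.2.** *If $J\in\mathcal J^H$ and $|J|\ge m(m+1)/2$, then for some $k\in\{0,\dots,m\}$ there is a $k$-robust $B\subseteq J$ with $\bar w_B\ge(\epsilon/p)^{m-k}w_J$.*

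*Proof.* Start with $B=J$ and $k=m$. While $B$ is not $k$-robust, replace it by a subset $K$ violating the definition and decrease $k$ by one. This preserves both $|B|\ge k(k+1)/2$ and the required inequality. Every set is $0$-robust, so the process stops. ∎

A block may have about $\sqrt d$ labels in $S$. The next result shows that a $k$-robust subset of $Z$ often has $k$ labels on much shorter lists.

**Proposition 4.3.** *Let $k\ge1$. Let $b\ge0$ be supported on $k$-robust sets with at most one label in each part, and put $M=\sum_Bb_B\Pr[B\subseteq Z]$. There is a random set $Q\subseteq Z$, with $O(\log d)$ labels in each block, such that*
$$
\sum_Bb_B\Pr[B\subseteq Z,\ |B\cap Q|\ge k]\ge M/4.
$$

*Proof.* For a block $I$, let $D_I$ be the total weight of the sets $B$ meeting $I$. Let $\Delta_I$ be the weight of those that also lie in $Z$. By (4.1),
$$
\Delta_I\le D_I\le d^r\,\mathbb E\Delta_I,\qquad\sum_I\mathbb E\Delta_I\le rM. \tag{4.3}
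$$
A *slot* is a pair $(I,\ell)$, where $\ell$ is an integer power of $2$ and the event $\ell/2<\Delta_I\le\ell$ has positive probability. List the finitely many slots as $(I_1,\ell_1),(I_2,\ell_2),\dots$ with $\ell_1\ge\ell_2\ge\cdots$. Let $\zeta_\alpha$ indicate the event of slot $\alpha$, and call the slot *occupied* if $\zeta_\alpha=1$. A block $I$ has at most one occupied slot, and if it has one then $z_I=1$.

For each $t\in[r]$, consider the following exposure process. First reveal $S$ outside the blocks of $V_t$. Then, for $\alpha=1,2,\dots$, reveal $\zeta_\alpha$, and if $\zeta_\alpha=1$ and $I_\alpha\in V_t$, reveal $S\cap I_\alpha$. For $j$ in such a block, let $\pi_j$ be the conditional probability that $j\in S$ just before $S\cap I_\alpha$ is revealed.

Let $P$ consist of the labels $j\in S$, from all $r$ processes, for which $\pi_j$ is defined and exceeds $8p$. These are the *predictable* labels. Note that $P\subseteq Z$.

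*Step 1: few labels are predictable.* We claim that for every $t$ and $A$,
$$
\sum_{\alpha\le A:\ I_\alpha\in V_t}\mathbb E\big[\zeta_\alpha|P\cap I_\alpha|\big]\le\sum_{\alpha\le A}\operatorname{Ent}(\zeta_\alpha). \tag{4.4}
$$
Condition on $S$ outside $V_t$. The probability of a transcript of the first $A$ slots is the product of the conditional probabilities of its successive items. It is also at most the product of the prior probabilities of the sets $S\cap I$ that it specifies. Taking logarithms and expectations gives
$$
\sum_{\alpha\le A:\ I_\alpha\in V_t}\mathbb E[\zeta_\alpha R_\alpha]\le\sum_{\alpha\le A}\operatorname{Ent}(\zeta_\alpha\mid\text{past})\le\sum_{\alpha\le A}\operatorname{Ent}(\zeta_\alpha).
$$
Here $R_\alpha$ is the relative entropy, with respect to the prior, of the conditional law of $S\cap I_\alpha$ just before it is revealed.

The prior is a product, so $R_\alpha$ is at least the sum of the relative entropies of the coordinates. The term of $j$ is nonnegative and is at least $\pi_j\log(\pi_j/p)-\pi_j$, which exceeds $\pi_j$ when $\pi_j>8p$. Thus $R_\alpha$ is at least the conditional expectation of $|P\cap I_\alpha|$. This proves (4.4).

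Sum (4.4) over $t$. Since $\ell_\alpha$ is nonincreasing, summation by parts gives
$$
\mathbb E\sum_I\Delta_I|P\cap I|\le r\sum_\alpha\ell_\alpha\operatorname{Ent}(\zeta_\alpha).
$$
A Bernoulli variable with mean $u$ has entropy at most $u\log(1/u)+u\le ru\log d+d^{-r}$. Over the slots of one block $I$, we have $\sum\ell_\alpha\mathbb E\zeta_\alpha\le2\,\mathbb E\Delta_I$ and $\sum\ell_\alpha\le4D_I$. Hence (4.3) yields
$$
\mathbb E\sum_I\Delta_I|P\cap I|=O(M\log d).
$$
Obtain $Q$ from $P$ by deleting all labels in blocks with $|P\cap I|>C\log d$. For a sufficiently large $C=C(r)$, the expected weight of the sets $B\subseteq Z$ meeting such a block is at most $M/4$.

*Step 2: robust sets contain predictable labels.* Fix $B$ with $b_B>0$. If $B\subseteq Z$, each of its blocks has an occupied slot, and these slots order the labels of $B$. If also $|B\cap P|<k$, then one of the last $k$ labels, say $j$, is not in $P$. The set $K$ of labels preceding $j$ satisfies $1\le|B\setminus K|\le k$.

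Fix such a pair $(j,K)$, with $j\in I\in V_t$. For a slot $\alpha$ of $I$, let $\mathcal E_\alpha$ be the event that

- $B-j\subseteq S$,
- every block meeting $K$ has an occupied slot before $\alpha$, and
- $\zeta_\alpha=1$ and $\pi_j\le8p$.

The labels of $B-j$ lie outside $V_t$, so process $t$ determines $\mathcal E_\alpha$ before revealing $S\cap I$. Therefore $\Pr[\mathcal E_\alpha,\ j\in S]\le8p\Pr[\mathcal E_\alpha]$. The events $\mathcal E_\alpha$ are disjoint and are contained in the event of (4.2). By robustness and (4.1), the pair $(j,K)$ arises with probability at most
$$
8p\cdot p^{|B|}\bar w_K\le8\epsilon\Pr[B\subseteq Z].
$$
There are at most $r2^r$ pairs, so $\Pr[B\subseteq Z,\ |B\cap P|<k]\le\frac12\Pr[B\subseteq Z]$. Together with Step 1, this proves the proposition. ∎

## 5 Proof of Theorem 1.1

We return to the instance of Section 3. We first construct random color vectors for each coloring $\phi$. We then combine them so that they realize a single point $w$ that does not depend on $\phi$.

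Given $\phi$, let $\mu_I\in\mathbb R^q$ be the distribution of the color of a uniform label of $I$. Call $\xi\in\mathbb R^q$ *admissible* for $I$ if $\mu_I+\xi$ is a probability vector supported on the colors occurring in $I$. Admissible vectors form a convex set containing $0$. Every occurring color has mass at least $1/d$, so
$$
\xi\text{ admissible}\ \Longrightarrow\ -\xi/d\text{ admissible}. \tag{5.1}
$$
Put $L_I(c)=\mathbf e_c-\mu_I$ if the color $c$ occurs in $I$, and $L_I(c)=0$ otherwise. Put
$$
Y_I=\frac1{qd}\sum_{c\in[q]}L_I(c).
$$
The vectors $L_I(c)$ and $\pm Y_I$ are admissible. For a sample and sets $K,U\subseteq[r]$, write
$$
X_K=\bigotimes_{t\in K}L_{I_t}\big(\phi(I_t,j_t)\big),\qquad Y_U=\bigotimes_{t\in U}Y_{I_t}.
$$
The $t$-th factor of $X_K$ is the image under $\phi$ of a fixed signed measure, namely the point mass at $j_t$ minus the uniform distribution. The factors of $Y_U$ have no such form and will have to be cancelled.

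A *perturbation* is a random family $(\xi_I)_{I\in V}$ of admissible vectors. A *pattern* is a pair $(K,U)$ of disjoint subsets of $[r]$ with $|K\cup U|\ge2$.

**Definition 5.1.** A real array $\beta$ indexed by patterns is *attainable* if, for every coloring $\phi$, there is a perturbation satisfying
$$
\mathbb E\bigotimes_{t\in B}\xi_{I_t}=\sum_{K\sqcup U=B}\beta_{K,U}\,X_K\otimes Y_U
$$
for every sample and every $B\subseteq[r]$ with $|B|\ge2$.

The expectation is over the perturbation only. Mixing perturbations shows that attainable arrays form a convex set containing $0$. Define
$$
\tau(K,U)=N^{-1}\,q^{\,2-|K\cup U|}\,d^{-2|K|/h}.
$$

**Lemma 5.2.** *Let $(K,U)$ be a pattern and $A=K\cup U$. Let $\varepsilon\in\{1,-1\}$, with $\varepsilon=1$ if $U=\varnothing$. There is an attainable array $\beta$ with*
$$
\beta_{K,U}=\varepsilon\,2^{-\binom{|A|}2}\tau(K,U)
$$
*whose other nonzero entries satisfy $K'\cup U'\subsetneq A$ and $|\beta_{K',U'}|\le\tau(K',U')$.*

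*Proof.* Let $W$ consist of the $\min\{h,|K|\}$ largest elements of $K$. Fix signs $\varepsilon_t$, $t\in U$, with product $\varepsilon$. Choose independently and uniformly a number $k\in[N]$, colors $c_t\in[q]$ for $t\in A$, and bits $\omega_{\{s,t\}}\in\mathbb F_2$ for the pairs in $A$.

Call a history $(\kappa,I_1,j_1,\dots,I_{t-1},j_{t-1})\in\Sigma_t$ *good* if $\kappa_W=k$ and $\phi(I_s,j_s)=c_s$ for all $s\in A$ with $s<t$. Otherwise call it *bad*. A block $I=(y,v)\in V_t$ is *on* if $t\in A$ and
$$
\sum_{\sigma\in\Sigma_{\min\{s,t\}}:\ \sigma\text{ bad}}v_s(\sigma)=\omega_{\{s,t\}}\qquad\text{for all }s\in A-t. \tag{5.2}
$$
Set $\xi_I=0$ if $I$ is not on. If it is on, set
$$
\xi_I=\begin{cases}L_I\big(\phi(I,y(W,k))\big),&t\in W,\\ L_I(c_t),&t\in K\setminus W,\\ \varepsilon_tY_I,&t\in U.\end{cases}
$$

Fix a sample and a set $B$ with $|B|\ge2$. Its moment vanishes unless $B\subseteq A$, so assume this. Let $u$ be the second largest element of $B$.

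Take $t<s$ in $B$. By (3.1), the conditions that $I_t$ and $I_s$ impose on $\omega_{\{s,t\}}$ in (5.2) agree if $\sigma_t$ is good, and contradict each other if it is bad. If $\sigma_u$ is good, so are all earlier histories. Hence, given $k$ and the colors $c_t$, the blocks $I_t$ with $t\in B$ are all on with probability
$$
2^{-g}\,\mathbf 1[\sigma_u\text{ is good}],
$$
where $g$ is the number of pairs in $A$ that meet $B$.

The history $\sigma_u$ is good with probability $N^{-1}q^{-|A\cap[u-1]|}$. On this event, $y_t(W,k)=j_t$ for $t\in W$, and $c_t=\phi(I_t,j_t)$ for $t\in A$ with $t<u$. Put
$$
D=\{t\in B\cap(K\setminus W)\mid t\ge u\}.
$$
The colors $c_t$ with $t\in D$ remain independent and uniform, and $L_{I_t}(c_t)$ has mean $dY_{I_t}$. With $K'=(B\cap K)\setminus D$ and $U'=B\setminus K'$, we obtain
$$
\mathbb E\bigotimes_{t\in B}\xi_{I_t}=\Big(\prod_{t\in B\cap U}\varepsilon_t\Big)2^{-g}N^{-1}q^{-|A\cap[u-1]|}\,d^{|D|}\;X_{K'}\otimes Y_{U'}. \tag{5.3}
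$$
The scalar coefficient depends neither on the sample nor on $\phi$. So (5.3) defines an attainable array. Let $\beta$ be this array multiplied by $d^{-2|K|/h}\le1$, which is again attainable.

It remains to bound the entries. We have $|A\cap[u-1]|\ge|B|-2$ and $|D|\le2$. Suppose that $D\ne\varnothing$. Then $|W|=h$ and every element of $W$ exceeds $u$, so $|B\cap W|\le1$. The set $K\setminus K'$ contains $D$ and $W\setminus B$, which gives $|K'|\le|K|-h$. Whether or not $D$ is empty, it follows that
$$
d^{|D|}\,d^{-2|K|/h}\le d^{-2|K'|/h}.
$$
Thus $|\beta_{K',U'}|\le\tau(K',U')$.

Finally, let $B=A$. Then $D=\varnothing$, since otherwise $2\le h=|B\cap W|\le1$. Hence $(K',U')=(K,U)$, $g=\binom{|A|}2$ and $|A\cap[u-1]|=|A|-2$, which gives the stated value of $\beta_{K,U}$. ∎

*Proof of Theorem 1.1.* We cancel the terms containing $Y_U$, correct the first moments, and evaluate the resulting point.

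*Step 1: cancellation.* Start with the array of Lemma 5.2 for $([r],\varnothing)$. Process the patterns with $U\ne\varnothing$ in nonincreasing order of $|K\cup U|$. For each one, add a nonnegative multiple of its array from Lemma 5.2, with the sign chosen to make the entry $(K,U)$ vanish. This changes neither the entries already processed nor the entry $([r],\varnothing)$.

If all entries are bounded in absolute value by $C\tau$ before a step, then the multiplier is at most $2^{\binom r2}C$. Afterwards all entries are bounded by $(1+2^{\binom r2})C\tau$. There are at most $3^r$ steps, so the multipliers, including the initial $1$, have sum $O(1)$. Dividing by this sum gives an attainable array supported on the patterns $(K,\varnothing)$. Its entries $\beta_K$ satisfy
$$
|\beta_K|=O(\tau(K,\varnothing)),\qquad\beta_{[r]}=\Omega(\tau([r],\varnothing)). \tag{5.4}
$$

*Step 2: a point of the closure.* Given $\phi$, let $\xi$ be a perturbation attaining this array. For $t\in[r]$, define $\xi^{(t)}_I=-\mathbb E\xi_I/d$ for $I\in V_t$ and $\xi^{(t)}_I=0$ otherwise. These vectors are admissible by (5.1).

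Put $\lambda=1/(1+rd)$. Let $\tilde\xi$ be $\xi$ with probability $\lambda$, and $\xi^{(t)}$ with probability $d\lambda$ for each $t$. Then $\mathbb E\tilde\xi_I=0$ for every block. On every sample, the moment of a set $B$ with $|B|\ge2$ is $\lambda\beta_BX_B$.

Given $\tilde\xi$, draw the colors $z_I$ independently from $\mu_I+\tilde\xi_I$. Expanding $\mathbb E\bigotimes_t(\mu_{I_t}+\tilde\xi_{I_t})$ shows that the law of $(z_{I_1},\dots,z_{I_r})$ is the image under $\phi$ of the signed measure
$$
\nu(i_1,\dots,i_r)=d^{-r}+\lambda\sum_{|K|\ge2}\beta_K\,d^{|K|-r}\prod_{t\in K}\Big(\mathbf 1[i_t=j_t]-\frac1d\Big) \tag{5.5}
$$
on $[d]^r$. This measure depends on the sample but not on $\phi$.

Apply this to the colorings in which each block has exactly one label of color $1$. Each value of $\nu$, or of a marginal of $\nu$, is then the probability that the corresponding coordinates of $z$ all equal $1$. Hence $\nu\ge0$, and any two samples induce the same marginal on their common blocks.

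These marginals, with $w_{\{i\}}=1/d$ for every label $i$, therefore define a point $w\in\mathrm{MC}^H_\cap$. We have constructed a realization for every $\phi$, so $w\in\mathrm{LC}^H_q$.

*Step 3: the value.* Put $\rho=q\,d^{2/h-1}$ and $\tau_0=\tau([r],\varnothing)$, and evaluate (5.5) at $(j_1,\dots,j_r)$. By (5.4), the term $K=[r]$ is $\Omega(\lambda\tau_0)$. Every other term of the sum has absolute value $O(\lambda\tau_0\rho^{\,r-|K|})$. Thus there is $\rho_0=\rho_0(r)>0$ such that $\rho\le\rho_0$ implies
$$
a\cdot w=\Omega(\lambda\tau_0)=\Omega\big(q^{-r}d^{-1-h-2r/h}\big).
$$
Proposition 3.1 now gives
$$
\Gamma_q(r,d)=\Omega\big((d/q)^rd^{-1-h-2r/h}\big)=\Omega\big(\rho^{-r}d^{-1-h}\big).
$$
If $\rho>\rho_0$, the same bound holds because $\Gamma_q(r,d)\ge1$. Since $h+2r/h\le\sqrt{8r}+1$, the theorem follows. ∎

## 6 Proof of Theorem 1.2

We pass from each monomial to a robust subset and then round using the short lists of Proposition 4.3.

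*Proof of Theorem 1.2.* Let $w\in\mathrm{LC}^H_2$ and $a\ge0$. The exponent $r-\sqrt{r/2}+1$ increases with $r$, so we may treat each monomial size separately and assume that $a$ is supported on sets of size $r$.

A random partition $V=V_1\cup\dots\cup V_r$ puts the blocks of such a set in different parts with probability $r!/r^r$. Deleting terms of $a$ cannot increase $\mathrm{OPT}(a)$. At the cost of a factor $O(1)$, we may therefore assume that each $J$ in the support has one label in each part.

Use the notation of Section 4, and let $m$ be the largest integer with $m(m+1)/2\le r$. For each $J$ in the support, Lemma 4.2 gives a number $k$ and a $k$-robust set $B(J)\subseteq J$ with
$$
\bar w_{B(J)}=\Omega\big(d^{(m-k)/2}\big)\,w_J. \tag{6.1}
$$
Losing another factor $O(1)$, we may assume that $k$ and $s=|B(J)|$ are the same for all $J$. We show that
$$
\mathrm{OPT}(a)=\Omega\big(d^{\,m/2-r}(\log d)^{-m}\big)\,a\cdot w. \tag{6.2}
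$$

*Case 1: $k=0$.* Since $\bar w\le1$, (6.1) gives $w_J=O(d^{-m/2})$ on the support. A uniform assignment has expected value at least $d^{-r}\sum_Ja_J$, which proves (6.2).

*Case 2: $k\ge1$.* Put $b_B=\sum_{J:\,B(J)=B}a_J$ and apply Proposition 4.3 to obtain $Q$. By (4.1) and (6.1),
$$
M=d^{-s/2}\sum_Ja_J\bar w_{B(J)}=\Omega\big(d^{(m-k-s)/2}\big)\,a\cdot w. \tag{6.3}
$$
For each block, $\mathbb E\exp(|S\cap I|)\le\exp(2\sqrt d)$. Hence $\Pr[|S\cap I|>C\sqrt d\,]\le d^{-r}/(8r)$ for a suitable $C=C(r)$.

Call $B$ *useful* if $B\subseteq Z$, $|B\cap Q|\ge k$, and every block meeting $B$ has at most $C\sqrt d$ labels in $S$. By (4.1), $d^{-r}\sum_Bb_B\le M$. So the last condition removes expected weight at most $M/8$, and the useful sets have expected weight at least $M/8$.

Given $S$ and $Q$, let each block $I$ independently pick one of the three sets $Q\cap I$, $S\cap I$ and $I$ with equal probability. It then chooses a uniform label from that set, or any of its labels if the set is empty.

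Suppose that $B(J)$ is useful. Use the first set for $k$ labels of $B(J)\cap Q$, the second for the other $s-k$ labels of $B(J)$, and the third for the rest of $J$. This shows that the assignment contains $J$ with probability
$$
\Omega\big((\log d)^{-k}\,d^{-(s-k)/2}\,d^{-(r-s)}\big).
$$
Multiplying by $M/8$ and using (6.3) proves (6.2).

Finally, $(m+1)(m+2)>2r$ gives $m/2>\sqrt{r/2}-3/4$, and $(\log d)^m=O(d^{1/4})$. Thus (6.2) implies $a\cdot w=O(d^{\,r-\sqrt{r/2}+1})\,\mathrm{OPT}(a)$. ∎

## 7 Conclusion and discussion

For downward-closed hypergraphs of large rank $r$ and nonnegative objectives, lifting the entire multilinear polytope leaves a worst-case gap of $d^{\,r-\Theta(\sqrt r)}$ as $d$ grows. A gap of $d^{(1-\delta)r}$, for fixed $\delta>0$ and large $r$, therefore requires inequalities that are not lifted from any bounded number of choices. Several questions are not settled here.

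- The coefficient of $\sqrt r$ in the exponent lies between $1/\sqrt2$ and $\sqrt8$. We have not determined it, nor the exact exponent for small $r$.
- The number of blocks in Section 3 is a tower of exponentials of height $O(r)$. It would be useful to know the gap when $|V|$ is polynomial in $d$.
- Adding hyperedges with zero objective coefficients can strengthen the lifted closure. Theorem 1.1 does not determine the gap on complete hypergraphs of rank $r$.
- The point in Section 5 violates some facet of $\mathrm{MC}^H$ that is not lifted. Identifying such facets may help with the classification proposed in [10].
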